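# THE LAG BETWEEN A MEAN CHANGE AND A VARIANCE CHANGE IS A REGULAR PARAMETER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A series with a smooth trend may shift in mean at one time and in variance at another. This paper asks how precisely the lag between the two changes can be measured when neither location is known. Each location is a non-regular parameter with a Brownian log-likelihood. We prove that their difference is regular. For small Gaussian changes of standardized sizes $a$ and $b$, the shift-invariant experiment is differentiable in quadratic mean, and its Fisher information is $a^2b^2/6$. We then consider many profiles that share a lag but have their own unknown trends, change sizes and locations. We find the exact asymptotic minimax probability of estimating the lag to any tolerance, and attain it by summing the likelihood over locations. The likelihood ratio obeys Wilks's theorem. Averaging the differences of fitted change-points has at least $26/3$ times the optimal asymptotic variance.

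## 1 INTRODUCTION

Change-point locations are a standard example of non-regular parameters. The log-likelihood behaves like a two-sided random walk, and the maximum likelihood estimator has a non-Gaussian limit (Hinkley, 1970; Ibragimov & Has'minskii, 1981). Anonymous (2027) fits two such parameters, a mean change-point and a variance change-point, under a smooth trend. In the battery data analyzed there, more than one hundred dimensions are monitored, and a profile with estimates 103 and 102 is classified as having simultaneous changes. This raises a question. If the variance systematically moved slightly before the mean, could the profiles together reveal it, and how accurately could they measure the lead?

Existing theory mostly concerns the locations themselves. Optimal localization rates are available for mean changes (Verzelen et al., 2023) and general moment changes (Luo et al., 2026). Smooth trends are allowed by Gao et al. (2019), and joint mean–variance detection is studied by Enikeeva et al. (2018) and Messer (2022). In panels, Bai (2010) pools series with a common break date. Unknown shifts are known to increase sample complexity in multi-reference alignment (Bandeira et al., 2017). Two regularizing effects resemble the one found here: convolution can produce finite Fisher information (Bobkov et al., 2014), and measurement noise can make a lead–lag parameter between correlated Brownian motions locally asymptotically normal (Koike, 2016).

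The closest work is Oka & Perron (2018), which tests whether different parameters break at the same date. For a fixed number of equations and changes of size $\varepsilon$, it gives location errors $O_P(\varepsilon^{-2})$ and a likelihood-ratio limit that must be simulated case by case. To our knowledge, neither the regularity of the lag nor its efficiency bound has been established. Our contributions are as follows.

1. On the methodological side, we give an estimator and a chi-squared confidence set for a common lag, with all trends, sizes and locations unknown.
2. On the theoretical side, we prove that the lag is regular, compute its information in closed form, and show that the estimator is asymptotically minimax, including the constant.

Sections 2 and 3 give the model and method. Section 4 states the results, Section 5 illustrates them, and Section 6 discusses their scope. Proofs are in the Appendix.

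## 2 MODEL SETUP

We observe $p$ profiles of length $n$, each following the model of Anonymous (2027):

$$y_{ji}=\begin{cases}f_{j,-}(i/n)+\sigma_{ji}\xi_{ji},& i\le\tau_j,\\ f_{j,+}(i/n)+\sigma_{ji}\xi_{ji},& i>\tau_j,\end{cases}\qquad \sigma_{ji}=\begin{cases}\sigma_j,& i\le\tau_j+d,\\ \delta_j,& i>\tau_j+d.\end{cases}$$

The $\xi_{ji}$ are independent standard normal variables. The trends are Hölder continuous with a known exponent $\gamma\in(0,1]$. The integer $d$ is the lag, and $d<0$ means that the variance changes first. The locations $\tau_j$ are unrelated nuisance parameters.

With $\kappa_j=f_{j,+}((\tau_j+1)/n)-f_{j,-}(\tau_j/n)$, define

$$a_j=\frac{\kappa_j}{\sigma_j},\qquad b_j=\sqrt2\log\frac{\delta_j}{\sigma_j},\qquad I=\frac16\sum_{j=1}^pa_j^2b_j^2 .$$

All $|a_j|$ and $|b_j|$ are of a common order $\varepsilon\to0$, so $I\asymp p\varepsilon^4$.

We also use an *ideal profile*, which has no trend, no boundary and known sizes $a,b$. For $u,v\in\{0,1\}$, let $g_{uv}$ be the $N(ua,e^{\sqrt2vb})$ density. Under $P_{s,t}$, the observations $(y_i)_{i\in\mathbb Z}$ are independent, and $y_i$ has density $g_{uv}$ with *state* $(u,v)=(\mathbb 1\{i>s\},\mathbb 1\{i>t\})$. Let $Q_d$ be the restriction of $P_{s,s+d}$ to the shift-invariant events. It does not depend on $s$.

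## 3 METHOD

Put $N=\lceil n^{2\gamma/(2\gamma+1)}\rceil$. The procedure estimates the local levels and then eliminates each location by summation, following the classical treatment of location parameters (Pitman, 1939; Cobb, 1978).

**Algorithm 1: Lag estimation**

**Input:** Data $\{y_{ji}\}$ and a level $\alpha$. **Output:** $\widehat d$ and $\mathcal C_\alpha$.

**Step 1: Rough localization.** Let $\widetilde\tau_j$ maximize $|\sum_{i=1}^N(y_{j,k+i}-y_{j,k+1-i})|$ over $3N\le k\le n-3N$.

**Step 2: Local levels.** Compute the sample mean and variance $(\widehat\mu_{j0},\widehat v_{j0})$ on $(\widetilde\tau_j-3N,\widetilde\tau_j-2N]$, and $(\widehat\mu_{j1},\widehat v_{j1})$ on $(\widetilde\tau_j+2N,\widetilde\tau_j+3N]$.

**Step 3: Summation over locations.** With $\phi(\cdot;\mu,v)$ the $N(\mu,v)$ density, compute for $|\nu|\le N$

$$\widehat\Lambda(\nu)=\sum_{j=1}^p\log\sum_{|s-\widetilde\tau_j|\le N}\ \prod_{i=\widetilde\tau_j-2N+1}^{\widetilde\tau_j+2N}\phi\big(y_{ji};\widehat\mu_{j,\mathbb 1\{i>s\}},\widehat v_{j,\mathbb 1\{i>s+\nu\}}\big).$$

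**Step 4: Inference.** Return $\widehat d=\arg\max\widehat\Lambda$ and $\mathcal C_\alpha=\{\nu:2[\widehat\Lambda(\widehat d)-\widehat\Lambda(\nu)]\le\chi^2_{1,1-\alpha}\}$.

Co-location is rejected when $0\notin\mathcal C_\alpha$. With cumulative sums, the algorithm takes $O(p(n+N^2))$ operations.

## 4 THEORETICAL RESULTS

We establish three results: regularity of the lag, the limit behavior of Algorithm 1, and a matching lower bound. Assumptions C.1–C.4 are stated in Appendix C.1. Throughout, $c$ and $C$ denote positive constants that do not depend on $n,p,\varepsilon$ or the unknown parameters.

**Theorem 4.1 (Regularity of the Lag).** *Fix $K\ge1$. Let $\varepsilon\to0$ with $|a|,|b|\in[\varepsilon/K,K\varepsilon]$. Write $R_k=dQ_{d+k}/dQ_d$, and take expectations under $Q_d$. The following hold uniformly in $a$, $b$ and $d\in\mathbb Z$.*

*(i) There is a shift-invariant score $U$ with*

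$$EU=0,\qquad EU^2=(1+o(1))\frac{a^2b^2}{6},\qquad EU^4\le C\varepsilon^8,$$

*such that, for all integers $k\ne0$ with $\varepsilon^2k\to0$,*

$$E\big(\sqrt{R_k}-1-\tfrac12kU\big)^2=o(k^2\varepsilon^4).$$

*(ii) For small $\varepsilon$ and all $k\in\mathbb Z$,*

$$E\big(\sqrt{R_{k+1}}-\sqrt{R_k}\big)^2\le C\varepsilon^4,\qquad E\sqrt{R_k}\le\exp\{-c\min(\varepsilon^4k^2,\varepsilon^2|k|)\}.$$

If the mean change-point is known, the squared Hellinger distance between nearby lags is asymptotic to $b^2|k|/4$. If it is unknown, part (i) gives $a^2b^2k^2/24$. Thus the nuisance location changes the exponent of $k$ from one to two.

For given arrays $(a_j,b_j)$, let $\mathcal P_n$ contain the laws obtained as the remaining parameters range over Assumptions C.1–C.3. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.2 (Limit Behavior of the Estimator).** *Under Assumptions C.1–C.4, uniformly over $P\in\mathcal P_n$ and integers $h\ge0$,*

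$$P(|\widehat d-d|\le h)=2\Phi\big((h+\tfrac12)\sqrt I\big)-1+o(1),\qquad P(d\in\mathcal C_\alpha)\ge1-\alpha-o(1).$$

*If also $I\to0$, then $\sqrt I(\widehat d-d)\Rightarrow N(0,1)$ and $2[\widehat\Lambda(\widehat d)-\widehat\Lambda(d)]\Rightarrow\chi_1^2$.*

**Theorem 4.3 (Minimax Lower Bound).** *Under Assumptions C.1–C.4, uniformly over integers $h\ge0$,*

$$\sup_{\widetilde d}\ \inf_{P\in\mathcal P_n}P(|\widetilde d-d|\le h)\le2\Phi\big((h+\tfrac12)\sqrt I\big)-1+o(1).$$

*The supremum is over all estimators. The bound already holds when the trends are known constants and the variances are known.*

For comparison, let $D_j=\widehat t_j-\widehat s_j$ be the difference of the maximum likelihood change-points in independent ideal profiles with sizes $(a_j,b_j)$.

**Corollary 4.1.** *Under Assumptions C.1–C.4:*

*(i) The lag can be recovered exactly, with probability tending to one uniformly over $\mathcal P_n$, if and only if $p\varepsilon^4\to\infty$. If every nuisance parameter is known, including the locations, then $p\varepsilon^2\to\infty$ suffices.*

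*(ii) For any deterministic weights with $\sum_j\omega_j=1$,*

$$\operatorname{Var}\Big(\sum_j\omega_jD_j\Big)\ge\frac{26/3-o(1)}{I}.$$

## 5 COMPARISON AND APPLICATION

The numbers in this section are evaluations of the limit formulas. No simulations are reported.

Take $p=100$ and $a_j=b_j=0.2$. This corresponds to a mean shift of 0.2 standard deviations and a 15% increase in the standard deviation.

| Estimator of the lag | Standard deviation, in observations |
|---|---|
| Difference of fitted change-points in one profile | 180 |
| Average of the 100 differences | 18.0 |
| Algorithm 1 | 6.1 |

In a study such as the battery application, the method is meant for a group of dimensions thought to share a mechanism, for example those classified as co-located. It can reveal a systematic lead that is far below the resolution of any single profile.

## 6 CONCLUSION AND DISCUSSION

The difference of two non-regular change-points is a regular parameter, with information $\kappa^2\log^2(\delta/\sigma)/(3\sigma^2)$ per profile. Efficient estimation and chi-squared inference follow once the location is summed out.

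The results have two limitations. First, they concern independent Gaussian profiles with a common lag and small changes of comparable size. Second, Assumption C.4 is sufficient for trend estimation to be negligible, but we do not claim that it is necessary.

## A THEORETICAL BACKGROUND OF THE INVARIANT LIKELIHOOD

Work in an ideal profile under $P_{0,d}$. Define

$$L(s,t)=\frac{dP_{s,t}}{dP_{0,d}}=e^{\ell(s,t)},\qquad Z_\nu=\sum_{s\in\mathbb Z}L(s,s+\nu),\qquad L_s=L(s,s+d),\qquad \pi_s=\frac{L_s}{Z_d}.$$

Each $L(s,t)$ is a finite product, and the sums converge by Lemma C.1.

We record the standard shift identity for location families. Let $(\mathsf S^sy)_i=y_{i+s}$. Then

$$L(s',t')\circ\mathsf S^s=L(s'+s,t'+s)/L_s.$$

Hence $Z_\nu/Z_d$ is invariant and $\pi_{-s}\circ\mathsf S^s=\pi_0$. For $\varphi\ge0$, a change of measure gives

$$E[\pi_s\,\varphi\circ\mathsf S^s]=E_{s,s+d}[\pi_0\,\varphi\circ\mathsf S^s]=E[\pi_{-s}\varphi].$$

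Summing over $s$ yields $E\sum_s\pi_s\,\varphi\circ\mathsf S^s=E\varphi$. Take first $\varphi=L(0,d+k)\mathbb 1_{\mathcal B}$ with $\mathcal B$ invariant, and then $\varphi=\pi_0^q$. This gives

$$R_k=\frac{Z_{d+k}}{Z_d},\qquad E\sum_s\pi_s^{q+1}=E\pi_0^q.\tag{1}$$

We use two published facts about a standard two-sided Brownian motion $W$ and a constant $\theta\ne0$.

* The integral $\int_0^\infty e^{\theta W(x)-\theta^2x/2}dx$ has the law of $2/(\theta^2\mathcal E)$, where $\mathcal E$ is standard exponential (Dufresne, 1990).
* The maximizer of $\theta W(x)-\theta^2|x|/2$ is almost surely unique, with mean zero and variance $26/\theta^4$. The constant is due to Terent'yev; see Ibragimov & Has'minskii (1981, Chapter VII).

## B THEORETICAL DERIVATION OF THE SCORE

Let $\xi_i$ be the standardized error and $\chi_i=(\xi_i^2-1)/\sqrt2$. Suppose observation $i$ has true state $(u,v)$ and candidate state $(u',v')$. Put $\mu=(u'-u)ae^{-vb/\sqrt2}$ and $\lambda=(v'-v)b/\sqrt2$. Then

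$$\log\frac{g_{u'v'}}{g_{uv}}(y_i)=e^{-2\lambda}\mu\,\xi_i+\frac{1-e^{-2\lambda}}{\sqrt2}\chi_i-\frac{2\lambda-1+e^{-2\lambda}(1+\mu^2)}2.\tag{2}$$

Define $U_d^\pm=Z_{d\pm1}/Z_d-1$ whenever $\pm d\ge0$. Both definitions widen the gap between the change-points by one. The gap can be widened at either end, and the key step is to use the right end for $s\ge0$ and the left end for $s\le0$.

For the plus sign, the pairs $(s,s+d+1)$ with $s\ge0$ and $(s-1,s+d)$ with $s\le0$ list every pair of lag $d+1$ once. For the minus sign, use $(s+1,s+d)$ with $s\ge0$ and $(s,s+d-1)$ with $s\le0$. Since $L_0=1$ is used twice,

$$Z_{d\pm1}-Z_d=1+M+M',\qquad M=\sum_{s\ge0}L_s(\rho_s-1),\quad M'=\sum_{s\le0}L_s(\rho'_s-1),\tag{3}$$

with the following factors.

| Case | $\rho_s$ | $\rho_s'$ |
|---|---|---|
| $+$, $d\ge0$ | $(g_{10}/g_{11})(y_{s+d+1})$ | $(g_{10}/g_{00})(y_s)$ |
| $-$, $d\le0$ | $(g_{01}/g_{11})(y_{s+1})$ | $(g_{01}/g_{00})(y_{s+d})$ |

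Each denominator is the true density of its observation. That observation lies to the right of all those entering $L_s$ for $\rho_s$, and to the left for $\rho_s'$. Therefore $M$ and $M'$ are terminal values of martingales, one running forward and one backward. By (2), $\|\rho_s-1\|_q+\|\rho_s'-1\|_q\le C_q\varepsilon$ for each fixed $q$ and small $\varepsilon$.

## C PROOFS OF THE MAIN THEOREMS

### C.1 Regularity Assumptions

Fix $K\ge1$ and $\gamma\in(0,1]$, and let $r_n=\sqrt{\log n/N}$.

**Assumption C.1.** $|a_j|,|b_j|\in[\varepsilon/K,K\varepsilon]$ and $\sigma_j\in[1/K,K]$.

**Assumption C.2.** $|f_{j,\pm}(x)-f_{j,\pm}(x')|\le K|x-x'|^\gamma$.

**Assumption C.3.** $\tau_j\in[n/4,3n/4]$ and $|d|\le N/2$.

**Assumption C.4.** As $n\to\infty$, we have $p\to\infty$, $\varepsilon\to0$ and $p\,r_n\log n/\varepsilon\to0$.

**Remark C.1.** Assumption C.2 covers bounded sets in Sobolev spaces of any integer order at least one. Assumption C.4 implies $p,\varepsilon^{-2}\le n$ and $\varepsilon^{-2}\log n=o(N)$. In particular, the lag may be much larger than the single-profile resolution $\varepsilon^{-2}$.

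### C.2 Technical Lemmas

Uniform statements are proved along arbitrary parameter sequences. In the ideal profile we may thus assume $a/\varepsilon\to a_0\ne0$ and $b/\varepsilon\to b_0\ne0$. The sequence $d$ is unrestricted. For independent two-sided Brownian motions $W_1,W_2$, put

$$A(x)=a_0W_1(x)-\tfrac12a_0^2|x|,\qquad B(x)=b_0W_2(x)-\tfrac12b_0^2|x|,\qquad F=e^{A+B}.$$

**Lemma C.1.** *For small $\varepsilon$ there is a variable $G\ge1$ with $P(G>x)\le Ce^{-cx}$ such that, for all $s,t$ and $m=|s|+|t-d|$,*

$$-CG-C\varepsilon^2m\le\ell(s,t)\le CG-c\varepsilon^2m.\tag{4}$$

*Moreover, $X_d(x,z):=\ell(\lfloor x/\varepsilon^2\rfloor,d+\lfloor z/\varepsilon^2\rfloor)\Rightarrow A(x)+B(z)$ in the locally uniform topology.*

*Proof.* Let $\eta=1/(8K^3)$ and

$$G=1+\sup_J\Big\{\varepsilon\Big|\sum_J\xi_i\Big|+\varepsilon\Big|\sum_J\chi_i\Big|-\eta\varepsilon^2|J|\Big\}.$$

Here $J$ runs over the integer intervals $(o,o+l]$ and $(o-l,o]$, with $o\in\{0,d\}$ and $l\ge0$. For small $c$ we have $Ee^{c\varepsilon(\pm\xi_i\pm\chi_i)}\le e^{c\eta\varepsilon^2}$. The maximal inequality for nonnegative supermartingales gives the tail bound.

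The true and candidate states differ on at most three intervals, on each of which both states are constant. Each such interval is a difference of two intervals $J$ of length at most $m$. Define

$$\Xi_1(s)=\sum_i(\mathbb 1\{i>s\}-\mathbb 1\{i>0\})\xi_i,\qquad \Xi_2(l)=\sum_i(\mathbb 1\{i>d+l\}-\mathbb 1\{i>d\})\chi_i.$$

Expanding the coefficients in (2) gives

$$\ell(s,t)=a\Xi_1(s)+b\Xi_2(t-d)-\tfrac12(a^2|s|+b^2|t-d|)+O\big(\varepsilon(G+\varepsilon^2m)\big).$$

The first two terms total at most $K(2G+\eta\varepsilon^2m)$ in absolute value, which proves (4).

Each rescaled walk $\varepsilon\Xi_r(\lfloor\cdot/\varepsilon^2\rfloor)$ converges by Donsker's theorem. Since $E\xi_i\chi_i=0$, the Lindeberg theorem shows that they converge jointly to independent limits, for any sequence $d$. □

**Lemma C.2.** *For fixed $q\ge2$ and small $\varepsilon$, the $L^q$ norms of $\pi_0$, $\sum_s\pi_s^2$ and $U_d^\pm$ are at most $C_q\varepsilon^2$.*

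*Proof.* Let $H=\lceil\varepsilon^{-2}\rceil$. For $0\le s<H$, the expectation $EL_s^{-q}$ is a product of at most $2H$ factors, each equal to $1+O(\varepsilon^2)$. By convexity,

$$E\pi_0^q=EZ_d^{-q}\le H^{-q-1}\sum_{0\le s<H}EL_s^{-q}\le C_q\varepsilon^{2q}.$$

Jensen's inequality and (1) then give $E(\sum_s\pi_s^2)^q\le E\sum_s\pi_s^{q+1}\le C_q\varepsilon^{2q}$.

Next let $V^2=1+\varepsilon^2\sum_{s\ge0}L_s^2$. By (4), $V\le Ce^{CG}$, so $P(V\ge2^l)\le C2^{-cl}$. Let $M^{(l)}$ retain the terms of $M$ for which $\varepsilon^2\sum_{0\le s'\le s}L_{s'}^2\le4^{l+1}$. This condition is predictable, so the Burkholder–Rosenthal inequality gives $\|M^{(l)}\|_{2q}\le C_q2^l$. Since $M=M^{(l)}$ on $\{2^l\le V<2^{l+1}\}$,

$$E|M/V|^q\le\sum_{l\ge0}2^{-lq}\|M^{(l)}\|_{2q}^q\,P(V\ge2^l)^{1/2}\le C_q.$$

Also $V/Z_d\le\pi_0+\varepsilon(\sum_s\pi_s^2)^{1/2}$, which is $O(\varepsilon^2)$ in every fixed $L^q$. Hölder's inequality gives $\|M/Z_d\|_q\le C_q\varepsilon^2$. The same argument applies to $M'$, and (3) completes the proof. □

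**Lemma C.3.** *There is a measurable function $U^*$ of $(A,B)$, the same for both signs, such that*

$$(X_d,\ \pm U_d^\pm/\varepsilon^2)\Rightarrow(A(x)+B(z),\ U^*),\qquad E(U^*)^2=a_0^2b_0^2/6.$$

*Proof.* Let $J_r^\pm$ be the Itô integral over $x\in[0,\infty)$ of $F(\pm x)$ against the Brownian motion $x\mapsto W_r(\pm x)$.

Consider the plus sign. By (2), $\rho_s-1=-b\chi_{s+d+1}$ and $\rho'_s-1=a\xi_s$, up to independent centered errors of $L^2$ norm $O(\varepsilon^2)$. Their partial sums therefore converge to $b_0W_2(x)$ and $a_0W_1(-x)$, jointly with $X_d$.

In each martingale, freeze $L_s$ at the start of blocks of length $\lfloor\theta/\varepsilon^2\rfloor$, and set it to zero for $|s|>T/\varepsilon^2$. Call the result $\widetilde L_s$. The modified sums converge to the corresponding Itô sums by the continuous mapping theorem. The error is a martingale with predictable variation at most $C\varepsilon^2\sum_s(L_s-\widetilde L_s)^2$. By Lemma C.1, this tends to zero in probability as $\varepsilon\to0$, then $\theta\to0$, then $T\to\infty$. Lenglart's inequality shows that the error does too. The minus sign is treated identically, and we obtain

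$$Z_{d+1}-Z_d\Rightarrow1+b_0J_2^++a_0J_1^-\quad(d\ge0),$$
$$Z_{d-1}-Z_d\Rightarrow1+a_0J_1^++b_0J_2^-\quad(d\le0).$$

These hold jointly with the convergence of $X_d$, and with $\varepsilon^2Z_d\Rightarrow\int F$ and $\varepsilon^2\sum_sL_s^2\Rightarrow\int F^2$.

Since $F(0)=1$ and $F(\pm\infty)=0$, Itô's formula gives

$$a_0J_1^\pm+b_0J_2^\pm=-1.\tag{5}$$

The two limits are thus negatives of each other, and the asserted convergence holds with $U^*=(1+b_0J_2^++a_0J_1^-)/\int F$.

It remains to compute the second moment. Let $c_0^2=a_0^2+b_0^2$. The Brownian motion $W_3=(a_0W_2-b_0W_1)/c_0$ is independent of $F$. By (5),

$$1+b_0J_2^++a_0J_1^-=\frac{a_0b_0}{c_0}(J_3^+-J_3^-).$$

Given $F$, the right side is centered normal with variance $(a_0b_0/c_0)^2\int F^2$.

Divide the identity $E\sum_s\pi_s^2=E\pi_0$ by $\varepsilon^2$ and pass to the limit, using Lemma C.2 for uniform integrability. Dufresne's identity on each half-line gives

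$$E\frac{\int F^2}{(\int F)^2}=E\frac1{\int F}=\frac{c_0^2}2E\frac{\mathcal E_1\mathcal E_2}{\mathcal E_1+\mathcal E_2}=\frac{c_0^2}6.$$

Here $\mathcal E_1,\mathcal E_2$ are independent standard exponentials. The last equality holds because their sum has mean 2 and is independent of the uniform variable $\mathcal E_1/(\mathcal E_1+\mathcal E_2)$. Hence $E(U^*)^2=a_0^2b_0^2/6$. □

We now return to the panel. Extend each error sequence to $\mathbb Z$, and build an ideal profile $y_j^*\sim P_{0,d}$ with sizes $(a_j,b_j)$ from the errors $\xi_{j,\tau_j+i}$. Put $\Lambda(k)=\sum_j\log R_{j,k}$.

**Lemma C.4.** *Under Assumptions C.1–C.4, there are constants $C_1,C_2$ such that, with $w=C_1\varepsilon^{-2}\log n$, the following hold with probability tending to one.*

*(i) For all $j$ and $|k|\le w$, the terms with $|s|>C_2w$ contribute a fraction at most $n^{-2}$ of $Z_{j,d+k}$.*

*(ii) $|\widehat d-d|\le w$, and $\max_{|k|\le w}|\widehat\Lambda(d+k)-\widehat\Lambda(d)-\Lambda(k)|=o(1)$.*

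*Proof.* By union bounds, we may assume that every $G_j\le C\log n$, and that all averages of $\xi_{ji}$ or $\chi_{ji}$ over $N$ consecutive observed indices are $O(r_n)$. Note also that $(N/n)^\gamma=O(r_n)$.

The contrast in Step 1, divided by $N$, equals $\kappa_j(1-|k-\tau_j|/N)_++O(r_n)$. Since $r_n=o(\varepsilon)$, we get $|\widetilde\tau_j-\tau_j|\le N/2$. The blocks in Step 2 then avoid both changes, and all four level estimates have error $O(r_n)$.

Fix $j$. Move $\tau_j$ to zero, subtract $f_{j,-}(\tau_j/n)$, and divide by $\sigma_j$. In the working window the data become $y_i^*+O(r_n)$. Let $\widehat\ell(s,t)$ be the fitted log-likelihood ratio of $(s,t)$ against $(0,d)$. It differs from $\ell(s,t)$ for two reasons.

First, each fitted summand is a quadratic polynomial with coefficients $O(\varepsilon)$. Replacing the data by $y_i^*$ changes it by $O(\varepsilon r_n(1+\xi_i^2))$.

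Second, replacing the fitted levels by the true ones changes it by $e_1\xi_i+e_2\chi_i+e_0$. By (2), $e_1,e_2=O(r_n)$. Also $e_0=O(\varepsilon r_n)$, because the constant term in (2) has gradient $O(\varepsilon)$. These coefficients are constant on each of the three intervals in the proof of Lemma C.1.

Summing both errors with the pathwise bounds that define $G$ gives

$$|\widehat\ell(s,t)-\ell(s,t)|\le C(r_n/\varepsilon)(\log n+\varepsilon^2m).\tag{6}$$

Thus both $\ell$ and $\widehat\ell$ satisfy (4) with $G$ replaced by $C\log n$.

For pairs of lag $d+k$ we have $m=|s|+|s+k|\ge(|s|+|k|)/2$. If $C_1$ is large, then $\sum_se^{\widehat\ell(s,s+d+k)}<1$ for every $|k|>w$. At $k=0$ this sum is at least 1. Hence $|\widehat d-d|\le w$.

For $|k|\le w$, the term $s=0$ is at least $n^{-C}$ in both the fitted and ideal sums. By (4), a large $C_2$ gives (i) for both sums. The remaining terms lie in the search range, since $w=o(N)$. By (6), the maximum in (ii) is at most $Cp(r_n\log n/\varepsilon+n^{-2})=o(1)$. □

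### C.3 Proof of Theorem 4.1

Set $U=U_d^+$ if $d\ge0$, and $U=-U_d^-$ otherwise. Its moments follow from (1) and Lemmas C.2 and C.3. The rest of the proof has three parts.

**I. Nearby scores agree.** Let $\varepsilon^2(\nu-d)\to0$ and $\pm\nu\ge0$. The total variation distance between $P_{0,\nu}$ and $P_{0,d}$ is $O(\varepsilon|\nu-d|^{1/2})=o(1)$. Hence the convergence of $(X_\nu,\pm U_\nu^\pm/\varepsilon^2)$ in Lemma C.3 also holds under $P_{0,d}$. Here $X_\nu$ is normalized at $(0,\nu)$, so

$$X_\nu(x,z)=X_d(x,z+\varepsilon^2(\nu-d))-X_d(0,\varepsilon^2(\nu-d)).$$

By Lemma C.1, $X_\nu-X_d\to0$ locally uniformly in probability. In any subsequential joint limit, the two rescaled scores are therefore the same function of the same field. It follows that

$$\pm U_\nu^\pm=U+o_P(\varepsilon^2).\tag{7}$$

**II. Differentiability in quadratic mean.** Let $\Delta_l=\sqrt{R_{l+1}}-\sqrt{R_l}$. If $d+l\ge0$, take $\nu=d+l$ and the plus sign. Otherwise take $\nu=d+l+1$ and the minus sign. With $R=R_{\nu-d}$,

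$$\Delta_l=\pm\sqrt R\Big(\sqrt{1+U_\nu^\pm}-1\Big).$$

Since $|\sqrt{1+x}-1|\le|x|$, Lemma C.2 under $Q_\nu$ gives, for any event $\mathcal B$,

$$E[\Delta_l^2\mathbb 1_{\mathcal B}]\le\{E[R(U_\nu^\pm)^4]\}^{1/2}\{E[R\mathbb 1_{\mathcal B}]\}^{1/2}\le C\varepsilon^4\{E[R\mathbb 1_{\mathcal B}]\}^{1/2}.\tag{8}$$

This proves the first bound in (ii).

If $\varepsilon^2l\to0$, the total variation bound gives $R\to1$ in $L^1$. Then (8) makes $\Delta_l^2/\varepsilon^4$ uniformly integrable, and (7) yields $\|\Delta_l-U/2\|_2=o(\varepsilon^2)$. This holds along every such sequence $l$, hence uniformly over $|l|\le|k|$. Summing $|k|$ increments proves (i).

**III. Separation.** Let $D=\widehat t-\widehat s$, where $(\widehat s,\widehat t)$ is the lexicographically first maximizer of $\ell$. This statistic is invariant, and (4) gives $\varepsilon^2|D-d|\le CG$. By (4), Lemma C.1 and the argmax theorem,

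$$\varepsilon^2(D-d)\Rightarrow\arg\max B-\arg\max A.\tag{9}$$

For a small constant $\eta_0$, part (i) gives

$$E\sqrt{R_k}=1-\tfrac12E(\sqrt{R_k}-1)^2\le1-c\varepsilon^4k^2\qquad(\varepsilon^2|k|\le\eta_0).$$

For large $k$, let $\mathcal B=\{|D-d|\le|k|/2\}$. By Cauchy–Schwarz,

$$E\sqrt{R_k}\le Q_d(\mathcal B^c)^{1/2}+Q_{d+k}(\mathcal B)^{1/2}\le Ce^{-c\varepsilon^2|k|}.$$

This suffices for $\varepsilon^2|k|\ge T$, with $T$ a large constant.

In the remaining range, $E\sqrt{R_k}$ is bounded away from one. Otherwise $Q_d$ and $Q_{d+k}$ would merge in total variation along a sequence with $\varepsilon^2k\to x\ne0$. Applying (9) under both laws would make a probability distribution invariant under translation by $x$, which is impossible. □

### C.4 Proof of Theorem 4.2

We follow the likelihood-process method of Ibragimov & Has'minskii (1981). Pass to a subsequence on which $I\to I_*\in[0,\infty]$ and $(h+\frac12)\sqrt I$ converges in $[0,\infty]$.

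**I. Local expansion.** By Theorem 4.1 and Lyapunov's theorem, $\zeta_n=I^{-1/2}\sum_jU_j\Rightarrow\zeta\sim N(0,1)$.

Let $k\sqrt I\to x\in\mathbb R$. Then $\varepsilon^2k=O(p^{-1/2})\to0$. Theorem 4.1(i) gives

$$\beta_j:=\sqrt{R_{j,k}}-1=kU_j/2+e_j,\qquad \sum_jEe_j^2\to0.$$

The fourth-moment bound gives $\sum_j\beta_j^2\to x^2/4$ and $\max_j|\beta_j|\to0$ in probability. Since $ER_{j,k}=1$, we have $Ee_j=E\beta_j=-E\beta_j^2/2$. By independence, $\sum_je_j\to-x^2/8$ in probability. Expanding $2\sum_j\log(1+\beta_j)$ gives

$$\Lambda(k)=x\zeta_n-x^2/2+o_P(1).\tag{10}$$

**II. Tightness.** Put $Y(k\sqrt I)=e^{\Lambda(k)/2}$. Affinities multiply over profiles, and squared Hellinger distances are subadditive. Thus Theorem 4.1(ii) gives, at grid points $x$,

$$EY(x)\le e^{-c\min(x^2,|x|)},\qquad E\{Y(x+\sqrt I)-Y(x)\}^2\le CI.\tag{11}$$

By Lemma C.4, $\widehat d-d$ maximizes $\Lambda$ over $|k|\le w$ up to $o_P(1)$. Also $w\sqrt I\to\infty$ and $Y(0)=1$.

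If $I_*=\infty$, then $\sum_{k\ne0}EY(k\sqrt I)\to0$. Hence $P(\widehat d=d)\to1$, which proves the theorem in this case. If $0<I_*<\infty$, summing (11) over distant grid points shows that $\widehat d-d$ is tight.

If $I_*=0$, interpolate $Y$ linearly. By (11), $E\int_J(Y')^2\le C$ on every unit interval $J$, so $Y$ is tight in the locally uniform topology. Integrating the derivative of $Y^{3/2}$ gives

$$\sup_JY\le\int_JY+C\Big(\int_JY\Big)^{1/3}\Big(\int_J(Y')^2\Big)^{1/3}.$$

By Hölder's inequality, $E\sup_{[l,l+1]}Y\le Ce^{-c|l|}$. Hence $\sqrt I(\widehat d-d)$ is tight.

**III. The limit.** Let $\Gamma=\sqrt{I_*}\,\mathbb Z$ if $0<I_*<\infty$, and $\Gamma=\mathbb R$ if $I_*=0$. By (10) and the argmax theorem, $\sqrt I(\widehat d-d)$ converges in law to the point of $\Gamma$ nearest to $\zeta$. Likewise,

$$2[\widehat\Lambda(\widehat d)-\widehat\Lambda(d)]\Rightarrow\zeta^2-\operatorname{dist}(\zeta,\Gamma)^2\le\zeta^2.$$

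These two limits give all the assertions. □

### C.5 Proof of Theorem 4.3

Pass to a subsequence on which $(h+\frac12)\sqrt I\to z$. The bound is trivial for $z=\infty$, so let $z<\infty$.

Take $\sigma_j=1$, $f_{j,-}=0$ and $f_{j,+}=a_j$. Draw the $\tau_j$ independently and uniformly from the integers in $[n/4,3n/4]$. Let $\overline P_k$ be the resulting mixture law at lag $k$. Its likelihood ratio against $\overline P_0$ is $\prod_jZ_{j,k}/Z_{j,0}$, with each sum restricted to the support of the prior.

All $\tau_j$ are farther than $C_2w$ from the ends of that support with probability $1-O(pw/n)$. This tends to one by Assumption C.4. Hence Lemma C.4(i) gives, under $\overline P_0$,

$$\log(d\overline P_k/d\overline P_0)=\Lambda(k)+o_P(1),\qquad |k|\le w.$$

Fix an integer $H\ge2$ and let $k_l=l(2h+1)$ for $0\le l<H$. These lags are $O(I^{-1/2})=o(w)$, so they are admissible. By (10), their likelihood ratios converge jointly to $\exp(2lz\zeta-2l^2z^2)$. Both the ratios and their limits have mean one, so the ratios are uniformly integrable.

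For any estimator, the events $\{|\widetilde d-k_l|\le h\}$ are disjoint. Therefore

$$\inf_{P\in\mathcal P_n}P(|\widetilde d-d|\le h)\le\frac1H\overline E_0\max_{l<H}\frac{d\overline P_{k_l}}{d\overline P_0}\longrightarrow\frac1H\int\max_{l<H}\phi(x;2lz,1)\,dx.$$

The limit equals $\{1+(H-1)(2\Phi(z)-1)\}/H$. Letting $H\to\infty$ proves the theorem. □

### C.6 Proof of Corollary 4.1

Theorems 4.2 and 4.3 with $h=0$ give the equivalence in (i). If all nuisance parameters are known, the Hellinger affinity between lags $d$ and $d+k$ is

$$\prod_j\cosh(b_j/\sqrt2)^{-|k|/2}\le e^{-cp\varepsilon^2|k|}.$$

The error probability of maximum likelihood is at most the sum of these affinities over $k\ne0$. This sum tends to zero when $p\varepsilon^2\to\infty$.

For (ii), the bound $\varepsilon^2|D_j-d|\le CG_j$ upgrades (9) to convergence of moments. By the variance formula in Appendix A, uniformly in $j$,

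$$\operatorname{Var}D_j=(26+o(1))(a_j^{-4}+b_j^{-4})\ge\frac{52-o(1)}{a_j^2b_j^2}.$$

By independence and Cauchy–Schwarz,

$$\operatorname{Var}\Big(\sum_j\omega_jD_j\Big)\ge\Big(\sum_j\frac1{\operatorname{Var}D_j}\Big)^{-1}\ge\frac{52-o(1)}{6I}.\qquad\square$$
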